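\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Cf}{C_{\mathrm{free}}}
\newcommand{\Cc}{C_{\mathrm{coll}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{\bf Simultaneous Homotopy Coverage in Global Tensor Motion Planning with Unreliable Local Planners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global Tensor Motion Planning (GTMP) searches a random graph with $M$ layers of $N$ samples, whose edges come from a local planner.
The known bound on the probability that this graph misses a $\delta$-clear homotopy class grows linearly in $M$, and it is vacuous unless the local planner almost always succeeds.
We remove both limitations under two assumptions.
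First, each layer samples with density at least $a$ on the $\delta$-tube, of volume $W$, around the paths of interest.
Second, on segments of length at most $4\delta$ and clearance above $\eps\delta/6$, the planner returns a homotopic path with conditional probability at least $q$, for any $q>0$.
With $M\ge(1+\eps)L/(\pi\delta)+\log_2(1/q)+6$, one graph then covers \emph{all} $\delta$-clear classes of length at most $L$, except with probability $Ce^{-cNa\delta^dq}+CMe^{-cNaW}$.
The constants depend only on $\eps$ and the dimension $d$.
Lower bounds for straight-line planners show that the constant $\pi$ is optimal, and that the resulting $N$ is worst-case optimal up to a constant factor for fixed $d$ and $\eps$.
With $L/\delta+\log_2(1/q)+6$ layers and a planner that handles clearance $\delta/(8\sqrt d)$, we also determine the worst-case $N$ up to a factor $e^{O(\sqrt d)}$.
\end{abstract}

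\section{Introduction}

A planner that offers alternatives should find every distinct way around the obstacles.
GTMP~\cite{le} suits this task, since it evaluates all paths through a layered random graph in one batch.
Coumar, Le and Kingston~\cite{clk} allowed its edges to come from a black-box local planner and proved a coverage theorem.
Given a path of length $L$ and clearance $\delta$, the graph misses its homotopy class with probability at most
\begin{equation}\label{eq:old}
\sum_{m=1}^M(1-p_m)^N+(M+1)(1-q).
\end{equation}
Here $p_m$ is the chance that a sample hits the $m$-th ball along the path, and $q$ is the success probability of the local planner.
The theorem needs $M+1>3L/(2\delta)$, or $M+1>L/\delta$ for straight edges.

This bound follows a single prescribed chain.
It therefore needs $q>1-1/(M+1)$ and about $\log M$ samples in each ball.
It also concerns one class, whereas the number of classes can be exponential in $L/\delta$.

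We use the other chains in the graph.
A chain that meets a failure can retreat, wait for a few layers and return, without changing its class.
We show that one event, saying that failures are sparse, bounds the total waiting time along every path at once.
This gives the following results, provided that every layer samples the whole tube around the paths (Asm.~\ref{as:samp}) and that the planner solves clear straight-line queries in the right class with probability $q>0$ (Asm.~\ref{as:lp}).

\begin{itemize}
\item \emph{Coverage.} With $O(L/\delta+\log(2/q))$ layers, all classes are covered except with probability
\[
Ce^{-cNa\delta^dq}+CMe^{-cNaW}
\]
(Thm.~\ref{th:main}), for fixed dimension and fixed planner tolerances relative to $\delta$.
The number of classes does not appear.
The factor $M$ multiplies only a term governed by the volume $W$ of the \emph{entire} tube.
When $W\ge\delta^d\log M$, a constant success probability needs only $O(1/q)$ samples per ball and layer.
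\item \emph{Layers.} For planners that handle segments of length $4\delta$ and small clearance, $(1+\eps)L/(\pi\delta)+\log_2(1/q)+6$ layers suffice (Cor.~\ref{co:opt}).
With straight edges, $M+1>L/(\pi\delta)$ is necessary in the worst case (Thm.~\ref{th:layers}).
\item \emph{Samples.} For straight-line planners of range $4\delta$, both terms of the bound are necessary (Thm.~\ref{th:samples}).
Our upper and lower bounds on the worst-case $N$ agree up to a constant in fixed dimension.
With about $L/\delta$ layers they agree up to $e^{O(\sqrt d)}$ in every dimension.
\end{itemize}

Asm.~\ref{as:samp} is stronger than the hypothesis behind~\eqref{eq:old}, under which layer $m$ need only sample its own ball.
It holds for the uniform sampling used by GTMP and Anytime-GTMP, and some such hypothesis is unavoidable (Sec.~\ref{sec:lower}).

\section{Related Work}

Finite-sample guarantees for probabilistic roadmaps (PRMs) usually require a sample in each of many balls.
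Kavraki, Kolountzakis and Latombe~\cite{kkl} place the balls along one path.
Tsao, Solovey and Pavone~\cite{tsp} and Panasoff and Solovey~\cite{ps} cover the space deterministically.
For random samples, Shaw et al.~\cite{shaw} show that $O(p^{-1}(d\log(1/p)+\log(1/\eta)))$ points solve every $\delta$-clear query with probability $1-\eta$, where $p$ is the mass of a ball of radius $\delta/2$.
These results assume an exact local planner and do not address homotopy classes.
They count the samples of a whole roadmap, while our $N$ counts those of one layer.
Applying such a covering bound to each layer would retain the logarithms that we remove.

Roadmaps designed to capture homotopy classes go back to~\cite{schm,js}.
For layered graphs, Le et al.~\cite{le} proved probabilistic completeness, and~\eqref{eq:old} is the strongest coverage bound known to us.
We take the model, and the idea of comparing a chain with a reference path, from~\cite{clk}.

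Solovey and Kleinbort~\cite{sk} used continuum percolation to study the critical connection radius of PRMs.
Our waiting maneuver is the lowest open Lipschitz surface of Dirr et al.~\cite{dirr}, a construction that Gracar and Stauffer~\cite{gs} have used in space-time.
We count connected sets as in the theory of greedy lattice animals~\cite{cggk}.
The radial projection in Lem.~\ref{le:chord} is a standard device; see, e.g.,~\cite{cks}.
The main new step is Lem.~\ref{le:route}, which controls the delay of all walks simultaneously, including walks that revisit the same region many times.

\section{Problem Definition}

Let $d\ge2$, let $\Cf\subseteq\mathbb{R}^d$ be open with complement $\Cc$, and fix $q_0,q_g\in\Cf$.
The \emph{clearance} of a point is its distance to $\Cc$, and a path is \emph{$\delta$-clear} if all its points have clearance at least $\delta$.
Homotopies stay in $\Cf$ and fix endpoints.
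We write $B_r(x)$ and $N_r(S)$ for open balls and neighborhoods, and $\lambda$ for volume.

Fix a nonempty family $\cF$ of $\delta$-clear paths from $q_0$ to $q_g$ of length at most $L$, where $L>0$.
It may consist of all such paths.
Let $F$ be the union of their images, and put
\[
W=\lambda(N_\delta(F)),\qquad D=\operatorname{diam}F\ge\|q_0-q_g\|.
\]

\subsection{Layered Sampling Model}

As in~\cite{clk}, $V_0=\{q_0\}$, $V_{M+1}=\{q_g\}$, and each of $V_1,\dots,V_M$ holds $N$ samples.
A fair coin decides whether a sample of $V_m$ comes from a probability measure $\pi_m$ or from an arbitrary heuristic.
All coins and all draws from the $\pi_m$ are mutually independent.

\begin{assumption}[Sampling]\label{as:samp}
Every $\pi_m$ has density at least $a>0$ on $N_\delta(F)$.
\end{assumption}

\subsection{Generalized GTMP Graph}

After sampling, the local planner is called on each pair in $V_m\times V_{m+1}$, $0\le m\le M$.
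A successful call returns a collision-free path, which becomes an edge.
A \emph{chain} is a concatenation of $M+1$ edges from $q_0$ to $q_g$.
The graph \emph{covers} $\cF$ if every $f\in\cF$ is homotopic to a chain.

\begin{assumption}[Local planner]\label{as:lp}
There are $q\in(0,1]$, $\rho\in[0,\delta)$ and $\Lambda>0$ with the following property.
Call $(u,v)$ \emph{easy} if $\|u-v\|\le\Lambda$ and every point of $[u,v]$ has clearance greater than $\rho$.
On an easy pair, the planner returns a path homotopic to $[u,v]$ with probability at least $q$, conditionally on the sampling history and the other calls.
\end{assumption}

In~\cite{clk}, a call with effort $s$ and limit $\ell$ stays in the ellipsoid $\{z:\|z-u\|+\|z-v\|\le\ell\}$.
It succeeds with conditional probability at least $q_s(\ell)$, a non-increasing function of $\ell$, if some $\rho$-clear path of length at most $\ell-\varsigma$ joins $u$ to $v$.
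Such a planner satisfies Asm.~\ref{as:lp} in each of the following cases, provided the stated $q$ is positive.
\begin{itemize}
\item The limit is fixed and $\varsigma<\ell\le2\rho$, as in the black-box case of~\eqref{eq:old}.
The ellipsoid of an easy pair lies within $\ell/2$ of the midpoint, hence in a free ball.
Take $\Lambda=\ell-\varsigma$ and $q=q_s(\ell)$.
\item Each call uses $\ell=\|u-v\|+\varsigma$, where $\varsigma(2\Lambda+\varsigma)\le4\rho^2$.
An ellipsoid lies within its minor semi-axis of its focal segment, and here that semi-axis is at most $\rho$.
Take $q=q_s(\Lambda+\varsigma)$.
\item The planner tries the straight segment first.
Take $q=1$, $\rho=0$ and $\Lambda=\ell$.
\end{itemize}

\section{Method}

The algorithm is unchanged.
This section specifies its budgets and the auxiliary graph used in the analysis.

\subsection{Choice of Budgets}

We use a step length $h$, a waypoint radius $r>0$ and a distance $b$.
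They are \emph{admissible} if $\max\{h,b\}+2r\le\Lambda$ and one of the following holds:
\begin{align*}
\text{(I)}\quad&0<h<\pi\delta,\quad r+\rho\le\delta\cos\tfrac{h}{2\delta},\quad b=2\delta\sin\tfrac{h}{2\delta};\\
\text{(II)}\quad&h=\tfrac43\delta',\quad r=\frac{\delta'}{1+8/\sqrt d},\quad b=\sqrt2\,\delta',\quad\text{where }\delta'=\delta-\rho.
\end{align*}
Small $h$ and $r$ of type (I) are admissible for every planner.
Type (I) permits the longest steps, and type (II) permits large balls in high dimension.

Put $p=\frac12a\lambda(B_r)$.
Let $\chi$ be the largest number of points in an open ball of radius $r$ with pairwise distances greater than $b$.
Comparing volumes gives $\chi\le(1+2r/b)^d$.
Any $k$ such points satisfy $k(k-1)b^2\le\sum_{i,j}\|x_i-x_j\|^2\le2k^2r^2$, so $k(b^2-2r^2)\le b^2$.
Hence
\begin{equation}\label{eq:chi}
\chi\le\frac{\delta'^2}{\delta'^2-r^2}\le1+\frac{\sqrt d}{8}\qquad\text{for type (II).}
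\end{equation}

Fix $\eps\in(0,1]$ and a number of layers
\begin{equation}\label{eq:M}
M\ge(1+\eps)L/h+\log_2(1/q)+6.
\end{equation}
Set $K=\lceil L/h\rceil$, $J=\lceil\log_4(2/q)\rceil+1$ and $T=M+1-2J$.
Since $2J\le\log_2(1/q)+5$, we have $T\ge(1+\eps)K$.
Our chains spend their first $J$ edges near $q_0$ and their last $J$ edges near $q_g$.
They travel during the $T$ edges in between.

\subsection{The Net Graph}

Let $\gamma=r/(2d)$.
Take a maximal subset of $F$ with pairwise distances at least $\gamma$, and add $q_0$ and $q_g$ to obtain a finite set $X$.
Every point of $F$ is at distance less than $\gamma$ from $X$.
The \emph{cell} of $x\in X$ is $Q_x=B_{r-\gamma}(x)$.
Its volume is at least $\lambda(B_r)/2$.

Suppose $[x,y]$ is free.
A pair $(u,v)\in Q_x\times Q_y$ is \emph{faithful} for $(x,y)$ if it is easy and the polygonal path $x,u,v,y$ is homotopic to $[x,y]$.
Define a graph $H$ on $X$ by setting $x\sim y$ when $\|x-y\|\le4\delta$, the segment $[x,y]$ is free, and faithful pairs fill at least $15/16$ of the volume of $Q_x\times Q_y$.

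This relation is symmetric.
All of $Q_x\times Q_x$ is faithful for $(x,x)$, because $r+\rho\le\delta$ and $2r\le\Lambda$.
In particular $x\sim x$.
By comparing volumes, each vertex has at most
\[
\Delta=2+(1+16d\delta/r)^d
\]
neighbors, itself included.
We identify a walk in $H$ with the polygonal path through its vertices.

\section{Theoretical Analysis}

Throughout this section Asms.~\ref{as:samp} and~\ref{as:lp} hold and $(h,r,b)$ is admissible.
We first represent every path of $\cF$ by a walk in $H$.
We then show that steps of such walks rarely fail, and finally route all walks around the failures.

\begin{lemma}[Chord homotopy]\label{le:chord}
If a $\delta$-clear path $g$ from $y$ to $y'$ has length at most $h<\pi\delta$, then $[y,y']$ has clearance at least $\delta\cos(h/2\delta)$ and is homotopic to $g$.
\end{lemma}

\begin{proof}
Let $o\in\Cc$.
The curve $(g-o)/\|g-o\|$ on the unit sphere has length at most $h/\delta$.
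So the angle $\psi$ between $y-o$ and $y'-o$ is at most $h/\delta<\pi$.
Both vectors have component at least $\delta\cos(\psi/2)$ along their bisector, and so does every convex combination.
This proves the clearance bound.
The bound also applies to each initial part of $g$.
Following the chord from $y$ to $g(\tau)$ and then the rest of $g$, for $\tau\in[0,1]$, therefore gives the homotopy.
\end{proof}

\begin{lemma}[Paths become walks]\label{le:net}
\leavevmode
\begin{enumerate}
\item[(a)] If $x,y\in X$ and $\|x-y\|\le b$, then $x\sim y$.
\item[(b)] Every $f\in\cF$ is homotopic to a walk $q_0=x_0,\dots,x_K=q_g$ in $H$. For type (I), all of $Q_{x_k}\times Q_{x_{k+1}}$ is faithful for each $k$.
\item[(c)] $H$ is connected, and its radius $n_0$ satisfies $1+D/\delta\le8(n_0+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Pairs in $Q_x\times Q_y$ are at distance at most $b+2r\le\Lambda$.

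For type (I), let $o\in\Cc$ and $\tau\in[0,1]$. Then
\[
\|(1-\tau)x+\tau y-o\|^2=(1-\tau)\|x-o\|^2+\tau\|y-o\|^2-\tau(1-\tau)\|x-y\|^2\ge\delta^2-\tfrac{b^2}4\ge(r+\rho)^2.
\]
So all points of the convex set $N_r([x,y])$ have clearance greater than $\rho$.
This set contains both cells, and every pair is faithful.

For type (II), the set $U=B_{\delta'}(x)\cup B_{\delta'}(y)$ is star-shaped about $(x+y)/2$, and its points have clearance greater than $\rho$.
It suffices to show that $[u,v]\subset U$ with probability at least $15/16$ when $u=x+\xi$ and $v=y+\zeta$ are independent and uniform in the cells.
The vectors $\xi,\zeta$ are centered, with covariance at most $(r^2/d)I$.
Hence $Y=|\langle\xi,\zeta\rangle|+|\langle y-x,\xi+\zeta\rangle|$ satisfies
\[
(\mathbb{E}Y^2)^{1/2}\le\frac{r^2+2\delta'r}{\sqrt d}\le\frac{2r(\delta'+r)}{\sqrt d}=\frac{\delta'^2-r^2}{4}.
\]
Thus $Y<\delta'^2-r^2$ with probability at least $15/16$.
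In that case the midpoint $w=(u+v)/2$ obeys
\[
4\max\{\|w-x\|^2,\|w-y\|^2\}=\max_\pm\|\xi+\zeta\pm(y-x)\|^2\le2r^2+2\delta'^2+2Y<4\delta'^2.
\]
So $w$ lies in both balls, and $[u,w]\cup[w,v]\subset U$.

(b) Cut $f$ at points $y_0,\dots,y_K$ into $K$ arcs of length at most $h$.
Choose $x_k\in X$ within $\gamma$ of $y_k$, with $x_0=q_0$ and $x_K=q_g$.
Then $\|x_k-x_{k+1}\|\le h+2\gamma<4\delta$.
We claim that $x_k\sim x_{k+1}$ and that the $k$-th arc is homotopic to the polygonal path $y_k,x_k,x_{k+1},y_{k+1}$.
Concatenating and cancelling backtracks then proves (b).

For type (I), Lem.~\ref{le:chord} replaces the arc by its chord and shows that the convex set $N_r([y_k,y_{k+1}])$ has clearance greater than $\rho$ at every point.
This set contains both cells, which gives the claim and the faithfulness of all pairs.
For type (II), $2\gamma=\delta'/(d+8\sqrt d)\le\delta'/13$, so $h+2\gamma\le b$ and (a) applies.
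Each point of the arc is within $h/2+\gamma<\delta'$ of $x_k$ or $x_{k+1}$.
So the arc and the polygonal path lie in the same star-shaped set $U$.

(c) Every $x\in X$ lies on a path of $\cF$.
The argument of (b), applied to an initial part of that path, joins $q_0$ to $x$ in $H$.
Edges have length at most $4\delta$, so $D\le8\delta n_0+2\gamma$.
\end{proof}

\subsection{Local Failures}

Put $\mu=\frac14aN\lambda(Q_x)$, so that $\mu\ge Np/4$.
We use the standard bounds $\Pr[Z\le\nu/2]\le e^{-\nu/8}$ and $\Pr[Z\ge2\nu]\le(e/4)^\nu\le e^{-\nu/3}$ for a Poisson variable $Z$ of mean $\nu$.

\begin{lemma}[Independent model]\label{le:poisson}
The graph can be coupled with the following objects:
independent Poisson processes $\Pi_1,\dots,\Pi_M$ of intensity $aN/4$ on $N_\delta(F)$, the sets $\Pi_0=\{q_0\}$ and $\Pi_{M+1}=\{q_g\}$, and marks placed independently with probability $q$ on the pairs in each $\Pi_m\times\Pi_{m+1}$.
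Outside an event of probability at most $Me^{-N/6}$, we have $\Pi_m\subseteq V_m$ for all $m$, and every marked easy pair is an edge homotopic to its segment.
\end{lemma}

\begin{proof}
Extend the coins and $\pi_m$-draws of layer $m$ to infinite sequences, and let $N_m$ be an independent Poisson variable of mean $N/2$.
The draws selected by the first $N_m$ coins form a Poisson process of intensity $(N/4)\pi_m$.
By Asm.~\ref{as:samp} it can be thinned to $\Pi_m$.
Then $\Pi_m\subseteq V_m$ unless $N_m>N$, which has probability at most $e^{-N/6}$.

Condition on all samples and on these auxiliary variables, and reveal the calls on easy pairs one at a time.
Given the past, a call returns a path homotopic to its segment with some probability $q'\ge q$.
Mark the pair if this happens and a fresh coin of bias $q/q'$ shows heads.
Mark all remaining pairs by fresh coins of bias $q$.
Each mark has conditional probability exactly $q$, so the marks are independent of each other and of the points.
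\end{proof}

\begin{lemma}[Leaving the endpoints]\label{le:ends}
Let $\mu q\ge10^4$.
Except with probability $4e^{-\mu q/24}$, at least half of $\Pi_J\cap Q_{q_0}$ can be reached from $q_0$ through marked pairs inside $Q_{q_0}$.
The same holds backwards from $q_g$ for $\Pi_{M+1-J}\cap Q_{q_g}$.
\end{lemma}

\begin{proof}
Let $R_j$ count the points reached in layer $j$, so $R_0=1$.
Given the earlier layers, $R_{j+1}$ is Poisson with mean $\mu(1-(1-q)^{R_j})$.
If $j<J-1$, then $q4^j<2$, so $R_j\ge4^j$ makes this mean at least $\mu(1-e^{-q4^j})\ge\mu q4^j/3$.
Then $R_{j+1}\ge4^{j+1}$ except with probability $e^{-\mu q4^j/24}$.
Summing over $j$ gives $R_{J-1}\ge2/q$ except with probability $2e^{-\mu q/24}$.

In that case the numbers of reached and unreached points of $\Pi_J\cap Q_{q_0}$ are Poisson, with means at least $0.8\mu$ and at most $0.2\mu$.
The first exceeds $0.4\mu$ and the second does not, except with probability $e^{-\mu/10}+e^{-\mu/15}$.
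The argument at $q_g$ is symmetric.
\end{proof}

A \emph{site} is a pair $(x,t)\in X\times\{0,\dots,T\}$, and its points are those of $\Pi_{J+t}\cap Q_x$.
A \emph{bond} joins $(x,t)$ to $(y,t+1)$ whenever $x\sim y$.
It is \emph{good} if, for any set $U$ of at least half the points of $(x,t)$ and any set $U'$ of at least half the points of $(y,t+1)$, some pair in $U\times U'$ is marked and faithful for $(x,y)$.
Otherwise it is \emph{bad}.
Two bonds \emph{conflict} if they have endpoints $(x,t)$ and $(x',t)$, one from each, with $x\sim x'$.
A set of bonds is \emph{separated} if no two of them conflict.

\begin{lemma}[Bad bonds are rare]\label{le:bad}
Let $\mu q\ge10^4$.
For a fixed separated set of $k$ bonds, all $k$ are bad with probability at most $e^{-\mu k/(600\chi)}$.
\end{lemma}

\begin{proof}
Consider one bond.
Its two sites have $n_1,n_2\in[\mu/2,2\mu]$ points, except with probability $4e^{-\mu/8}$.
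Given such $n_1,n_2$, the points are independent and uniform in their cells.
The fraction of unfaithful pairs has mean at most $1/16$, and moving one point of the $i$-th site changes it by at most $1/n_i$.
By the bounded differences inequality~\cite{mcd}, it exceeds $1/8$ with probability at most
\[
\exp\Big(-\frac{2\cdot16^{-2}}{1/n_1+1/n_2}\Big)\le e^{-\mu/512}.
\]
If it does not, each $U\times U'$ in the definition contains at least $n_1n_2/8\ge\mu^2/32$ faithful pairs.
The chance that some $U\times U'$ has no marked one is then at most $2^{4\mu}e^{-q\mu^2/32}\le e^{-\mu}$.
So a bond is bad with probability at most $6e^{-\mu/512}\le e^{-\mu/600}$.

For $k$ bonds we use Finner's inequality~\cite{finner}: if events $E_1,\dots,E_k$ are functions of independent variables, and each variable is used by at most $\chi$ events, then $\Pr[\bigcap E_i]\le\prod\Pr[E_i]^{1/\chi}$.
In any one layer, the endpoints of a separated set have centers more than $b$ apart, by Lem.~\ref{le:net}(a).
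So each point of space lies in at most $\chi$ of their cells.
Partition each layer into the atoms generated by these cells.
As independent variables, take the list of Poisson points in each atom, and an infinite array of marks for each pair of atoms in consecutive layers.
Each variable is used by at most $\chi$ bonds.
\end{proof}

\subsection{Routing Around Failures}

For each $x\in X$ we fix a \emph{retreat}: a walk $P^x_0=x,P^x_1,\dots,P^x_n$ in $H$.
We require that, for every $i$, at most $\kappa$ indices $j$ have $\operatorname{dist}_H(P^x_i,P^x_j)\le3$.
There are two useful choices.
\begin{itemize}
\item \emph{Geodesics.} Every vertex starts a shortest path with $n=n_0$ steps. Here $\kappa=7$.
\item \emph{Tours.} Take the first $n=|X|-1$ steps of a depth-first traversal of a spanning tree from $x$. It visits each vertex at most $\Delta$ times, so $\kappa=\Delta^4$ works.
\end{itemize}
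In both cases $n\ge n_0$, and hence $|X|\le\Delta^n$.

Sites $(x,t)$ and $(y,t')$ \emph{touch} if $x\sim y$ and $|t-t'|\le1$.
An \emph{animal} is a nonempty set of sites that is connected under touching.
Its \emph{weight} $w(A)$ is the largest size of a separated set of bad bonds with all endpoints in $A$.
Put $\alpha=\eps/(135\kappa)$.
The next lemma is deterministic.

\begin{lemma}[Simultaneous routing]\label{le:route}
Suppose that
\begin{enumerate}
\item[(R1)] no animal containing $(q_0,0)$ or $(q_g,T)$ has $w(A)\ge\alpha|A|$, and
\item[(R2)] no animal has $w(A)\ge\max\{\alpha|A|,(n+1)/(3\kappa)\}$.
\end{enumerate}
Then every walk $q_0=x_0,\dots,x_K=q_g$ in $H$ is homotopic to a walk $z_0,\dots,z_T$ for which all bonds from $(z_t,t)$ to $(z_{t+1},t+1)$ are good.
\end{lemma}

\begin{proof}
\emph{Step 1: waiting near one vertex.}
Fix $x$, write $P=P^x$, and consider the strip $\{0,\dots,n\}\times\{0,\dots,T\}$.
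Call $(i,t)$ \emph{closed} if $t<T$ and some bond from $(P_i,t)$ to $(P_j,t+1)$ with $|i-j|\le1$ is bad.
Choose one such bond for each closed point.
The bonds chosen for $(i,t)$ and $(i',t')$ can coincide or conflict only if $|t-t'|\le1$ and $\operatorname{dist}_H(P_i,P_{i'})\le3$.
By greedy selection, any $k$ closed points thus supply a separated set of at least $k/(3\kappa)$ bad bonds.

Following~\cite{dirr}, a \emph{climb} starts at any point $(0,t)$ and uses two kinds of steps.
It may go up from a closed point $(i,t)$ to $(i+1,t)$, or down from any $(i,t)$ to a point $(i-1,t\pm1)$ of the strip.
It stops if it reaches height $n+1$.
Erasing loops lets us assume that climbs are self-avoiding, so $k$ up-steps start at $k$ distinct closed points.

Suppose a climb with $k$ up-steps reaches height $n+1$.
Then $k\ge n+1$, and the climb has at most $2k$ points in the strip.
Map them to sites by $(i,t)\mapsto(P_i,t)$, and add the other endpoints of the $k$ chosen bonds.
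This gives an animal with at most $3k$ sites and weight at least $k/(3\kappa)$, contrary to (R2).

We may therefore define $\phi_x(t)\in\{0,\dots,n\}$ as the greatest height reached by a climb in column $t$.
Down-steps give $|\phi_x(t+1)-\phi_x(t)|\le1$.
By maximality, $(\phi_x(t),t)$ is not closed.
Hence the walk $t\mapsto P^x_{\phi_x(t)}$ uses only good bonds.

Now suppose $\phi_x(t)=i>0$.
A climb to $(i,t)$ has some number $k\ge1$ of up-steps and $k-i$ down-steps.
Append the $i$ points below $(i,t)$, map to sites, and add bond endpoints as before.
This gives an animal $A$ with
\begin{equation}\label{eq:witness}
(x,t)\in A,\qquad|A|\le3k+1\le4k,\qquad w(A)\ge k/(3\kappa).
\end{equation}
In particular, (R1) forces $\phi_{q_0}(0)=\phi_{q_g}(T)=0$.

\emph{Step 2: the route.}
Define indices $k_t$, starting from $k_0=0$.
If $k_t=K$, set $k_{t+1}=K$.
Otherwise write $x=x_{k_t}$ and $y=x_{k_t+1}$.
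Set $k_{t+1}=k_t+1$ if
\begin{equation}\label{eq:advance}
\phi_x(t)=0,\quad\phi_y(t+1)=0,\quad\text{and the bond from $(x,t)$ to $(y,t+1)$ is good.}
\end{equation}
If~\eqref{eq:advance} fails, set $k_{t+1}=k_t$ and call $t$ a \emph{delay}.
Put $z_t=P^x_{\phi_x(t)}$ with $x=x_{k_t}$.
By Step~1 and~\eqref{eq:advance}, this walk uses only good bonds.

Suppose $k_T=K$.
Then $(z_t)$ arises from $(x_k)$ by inserting at each $x_k$ an excursion along its retreat, which starts and ends at index $0$.
Each excursion is the image of a loop in the interval $[0,n]$, so it is null-homotopic.
It remains to prove that $k_T=K$.

\emph{Step 3: few delays.}
If $k_T<K$, there are more than $T-K\ge\eps T/2$ delays.
For each delay $t$ there is an animal $A_t$ containing $(x_{k_t},t)$ with
\[
w(A_t)\ge|A_t|/(15\kappa).
\]
Indeed, if the first condition of~\eqref{eq:advance} fails, use~\eqref{eq:witness}.
If the second fails, use~\eqref{eq:witness} at $(y,t+1)$ and add the site $(x,t)$.
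If the third fails, take the two endpoints of the bad bond.

The times occurring in $A_t$ form an integer interval $I_t\ni t$ with $|I_t|\le|A_t|$.
Take a minimal subfamily of these intervals with the same union, ordered from left to right.
Its odd-numbered members are pairwise disjoint, and so are its even-numbered members.
So there is a set $\mathcal D$ of delays with pairwise disjoint intervals and
\[
Z:=\sum_{t\in\mathcal D}|A_t|\ge\sum_{t\in\mathcal D}|I_t|>\eps T/4.
\]
Let $A$ be the union of $\{(x_{k_t},t):0\le t\le T\}$ and the animals $A_t$, $t\in\mathcal D$.
This is an animal containing $(q_0,0)$, and $|A|\le2T+Z\le9Z/\eps$.
Bonds from different $A_t$ do not conflict, since their times are disjoint.
Hence $w(A)\ge Z/(15\kappa)\ge\alpha|A|$, contrary to (R1).
\end{proof}

\subsection{Coverage from One Sampled Graph}

\begin{theorem}[Coverage of all classes]\label{th:main}
Let Asms.~\ref{as:samp} and~\ref{as:lp} hold, let $(h,r,b)$ be admissible, let $\eps\in(0,1]$, and let $M$ satisfy~\eqref{eq:M}.
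\begin{enumerate}
\item[(a)] There are $c,C>0$, depending only on $d$, $\eps$, $h/\delta$ and $r/\delta$, such that for every $N$,
\[
\Pr[\text{the graph covers }\cF]\ge1-Ce^{-cNpq}-CMe^{-cNaW}.
\]
\item[(b)] There is an absolute constant $C_0$ such that, for $\eta\in(0,1)$, the graph covers $\cF$ with probability at least $1-\eta$ whenever
\[
N\ge\frac{C_0}{p}\left[\frac1q\log\frac2\eta+\chi\left(\frac d\eps\log\frac{2d\delta}{r}+\log\frac2\eta+\frac{\log M}{1+D/\delta}\right)\right].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the conclusions of Lems.~\ref{le:poisson} and~\ref{le:ends} hold, together with (R1) and (R2).
Let $f\in\cF$.
Lems.~\ref{le:net} and~\ref{le:route} give a walk $(z_t)$, homotopic to $f$, that uses only good bonds.
At least half of the points of $(z_0,0)$ are reached from $q_0$.
If at least half of the points of $(z_t,t)$ are reached, then marked faithful pairs reach more than half of those of $(z_{t+1},t+1)$.
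Otherwise the unreached points would violate goodness.
So more than half of the points of $(q_g,T)$ are reached, and one of them leads on to $q_g$.

This yields a chain whose edges are homotopic to their segments.
Insert at each of its vertices a backtrack to the center of the corresponding cell.
Faithfulness then shows that the chain is homotopic to $(z_t)$, and so to $f$.
The events used do not depend on $f$, so the graph covers $\cF$.

We now bound the probabilities that (R1) and (R2) fail, assuming
\begin{equation}\label{eq:large}
\mu q\ge10^4,\qquad\mu\ge1200\,\chi\,\alpha^{-1}\log(18\Delta^3).
\end{equation}
Fix a site and an integer $k\ge1$, and let $s=\lfloor k/\alpha\rfloor$.
An animal of size at most $s$ containing this site is the range of a walk of $2s$ touching steps from it, with pauses allowed.
So there are at most $(3\Delta)^{2s}$ such animals.
A separated set of $k$ bonds in the animal is specified by its $k$ distinct earlier endpoints and a neighbor of each.
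This leaves at most $2^s\Delta^k$ choices.
By Lem.~\ref{le:bad}, the site lies in an animal with $w(A)=k\ge\alpha|A|$ with probability at most $\omega^k$, where
\[
\omega=(18\Delta^3)^{1/\alpha}e^{-\mu/(600\chi)}\le e^{-\mu/(1200\chi)}\le\tfrac12.
\]
Thus (R1) fails with probability at most $4\omega$.
There are at most $M\Delta^n$ sites, so (R2) fails with probability at most $2M\Delta^n\omega^{(n+1)/(3\kappa)}$.
Since~\eqref{eq:large} implies $\log\Delta\le\mu/(7200\chi\kappa)$, the total failure probability is at most
\begin{equation}\label{eq:master}
Me^{-N/6}+8e^{-\mu q/24}+4e^{-\mu/(1200\chi)}+2M\exp\Big(-\frac{\mu(n+1)}{7200\chi\kappa}\Big).
\end{equation}

For (a), use tours.
Then $\Delta$, $\chi$, $\kappa$ and $1/\alpha$ are bounded in terms of the listed parameters.
The balls $B_{2\delta}(x)$, $x\in X$, cover $N_\delta(F)$, so
\[
\mu(n+1)=\mu|X|\ge\tfrac18\big(\tfrac{r}{2\delta}\big)^dNaW.
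\]
Together with $aW\le1$ and $\mu\ge Np/4$, this turns~\eqref{eq:master} into (a).
If~\eqref{eq:large} fails, then $Npq$ is bounded, and (a) is trivial for large $C$.

For (b), use geodesics, so that $\kappa=7$ and $8(n+1)\ge1+D/\delta$.
Since $\log\Delta=O(d\log(2d\delta/r))$, a large $C_0$ ensures~\eqref{eq:large} and makes each of the last three terms of~\eqref{eq:master} at most $\eta/4$.
For the first term, note that distances from $q_0$ take every value in $[0,D/2)$ on the connected set $F$.
So $F$ contains the centers of at least $\max\{1,D/(4r)\}$ disjoint balls of radius $r$, each of $\pi_1$-mass at least $2p$.
Hence $p(1+D/\delta)\le3$ and $N\ge(C_0/3)\log(2M/\eta)$, which makes the first term at most $\eta/4$ as well.
\end{proof}

\begin{corollary}[Sufficient budgets]\label{co:opt}
Let Asms.~\ref{as:samp} and~\ref{as:lp} hold with $\Lambda\ge4\delta$, and let $\eta\in(0,1/4]$.
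The graph covers $\cF$ with probability at least $1-\eta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\rho\le\eps\delta/6$ for some $\eps\in(0,1]$, and
\[
M\ge(1+\eps)\frac{L}{\pi\delta}+\log_2\frac1q+6,\qquad
N\ge C(d,\eps)\left[\frac{\log(1/\eta)}{q\,a\delta^d}+\frac{\log M}{aW}\right].
\]
\item[(b)] $\rho\le\delta/(8\sqrt d)$ and, for an absolute constant $C_1$,
\[
M\ge\frac L\delta+\log_2\frac1q+6,\qquad
N\ge\frac{C_1e^{9\sqrt d}}{a\lambda(B_\delta)}\left[\frac{\log(1/\eta)}{q}+\frac{\log M}{1+D/\delta}\right].
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $h=\pi\delta/(1+\eps/2)$ and $r=\eps\delta/6$.
Then $\cos(h/2\delta)\ge\eps/(2+\eps)\ge\eps/3$, so these are admissible of type (I).
Apply Thm.~\ref{th:main}(a) with $\eps/3$ in place of $\eps$, using $(1+\eps/2)(1+\eps/3)\le1+\eps$ and $W\ge\lambda(B_\delta)$.

For (b), take type (II) and $\eps=1/6$.
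Then $h\ge7\delta/6$ and $(r/\delta)^d\ge e^{-8.25\sqrt d}$.
By~\eqref{eq:chi}, the remaining dimension-dependent factors in Thm.~\ref{th:main}(b) are polynomial in $d$.
\end{proof}

For comparison, if $M+1=kL/\delta$ for a fixed $k>1$, the tube lemma of~\cite{clk} needs $r<(1-1/k)\delta$.
Under uniform sampling, \eqref{eq:old} then asks for at least a constant times $(1-1/k)^{-d}/(a\lambda(B_\delta))$ samples per layer.
Part (b) replaces this exponential factor by a subexponential one.

\subsection{Anytime Policies}

\begin{corollary}[Number of restarts]
Suppose every stage of Anytime-GTMP draws a fresh graph that meets the hypotheses of Thm.~\ref{th:main}(b), conditionally on the earlier stages.
Then all classes of $\cF$ have been covered after $\nu$ stages with probability at least $1-\eta^\nu$.
The expected number of stages needed is at most $1/(1-\eta)$.
\end{corollary}

\begin{proof}
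Given the past, each stage covers all of $\cF$ with probability at least $1-\eta$.
\end{proof}

The bound of~\cite[Thm.~2]{clk} on the expected number of stages for one class is at least $q^{-(M+1)}$, however large $N$ is.

\section{Lower Bounds}\label{sec:lower}

Let $\mathsf{SL}_q$ be the planner that returns each free segment of length at most $4\delta$ independently with probability $q$, and otherwise fails.
It satisfies Asm.~\ref{as:lp} with $\rho=0$ and $\Lambda=4\delta$.
Lower bounds for $\mathsf{SL}_q$ therefore limit what can be proved under the hypotheses of Cor.~\ref{co:opt}, although a particular stronger planner may do better.

\begin{theorem}[Exact layer threshold]\label{th:layers}
For all $d\ge2$ and $L,\delta>0$, there is an instance with a $\delta$-clear path of length $L$ that is homotopic to no chain of straight edges when $M+1\le L/(\pi\delta)$.
Conversely, fix any instance satisfying Asm.~\ref{as:samp} and any $M$ with $M+1>L/(\pi\delta)$.
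Then the graph built with $\mathsf{SL}_1$ covers $\cF$ with probability tending to $1$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Let $\Cf=\{x\in B_{2\delta}(0):(x_1,x_2)\ne(0,0)\}$.
Let $f$ wind through the angle $L/\delta$ on the circle of radius $\delta$ about the origin in the $(x_1,x_2)$-plane.
The total change of polar angle is a homotopy invariant, and a free segment changes the angle by less than $\pi$ in absolute value.
So a chain homotopic to $f$ has $(M+1)\pi>L/\delta$.

For the converse, take type (I) with $h=L/(M+1)$ and small $r$, so that $K=M+1$.
Lem.~\ref{le:net} does not use~\eqref{eq:M}.
With probability tending to $1$, each of the layers $1,\dots,M$ meets every cell.
Choosing one sample per cell along the walks of Lem.~\ref{le:net}(b) then covers $\cF$.
\end{proof}

\begin{theorem}[Necessary number of samples]\label{th:samples}
Let $\Omega$ be the component of $\Cf$ containing $q_0$, and put $\bar v=\sup_x\lambda(\Omega\cap B_{4\delta}(x))$.
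Suppose all samples are independent with density exactly $a$ on $\Omega$, where $a\lambda(\Omega)\le1/2$.
If $M\ge1$, $\eta\in(0,1/4]$, and the graph built with $\mathsf{SL}_q$ contains a chain with probability at least $1-\eta$, then
\[
N\ge\frac{\log(1/\eta)}{2qa\bar v},\qquad
N\ge\frac{\log(M/(2\eta))}{2a\lambda(\Omega)},\qquad
(Nqa\bar v)^M\ge\frac{3}{4q}.
\]
\end{theorem}

\begin{proof}
The start has no outgoing edge with probability at least $(1-qa\bar v)^N\ge e^{-2Nqa\bar v}$.
This gives the first bound.
Each layer misses $\Omega$ independently with probability $y\ge e^{-2Na\lambda(\Omega)}$.
Hence $1-\eta\le(1-y)^M\le e^{-My}$, so $My\le2\eta$, which gives the second.
Finally, the expected number of chains is at most $(Na\bar v)^Mq^{M+1}$, and it must be at least $3/4$.
\end{proof}

These bounds match Cor.~\ref{co:opt}.
Take any family $\cF$ and any $a$ with $aW\le1/2$.
Let the free space consist of $\Omega=N_\delta(F)$ and a distant component, with total volume $1/a$, and sample it uniformly.
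Since $\bar v\le4^d\lambda(B_\delta)$, both terms in Cor.~\ref{co:opt}(a) are necessary, up to a factor depending only on $d$ and $\eps$.

If $F$ is a segment of length $D$, then $\Omega$ lies in a cylinder whose cross-section has $(d-1)$-volume at most $\sqrt d\,\lambda(B_\delta)/\delta$.
Thus $\bar v\le8\sqrt d\,\lambda(B_\delta)$ and $\lambda(\Omega)\le(2+D/\delta)\sqrt d\,\lambda(B_\delta)$.
So the sample count in Cor.~\ref{co:opt}(b) is optimal up to $e^{O(\sqrt d)}$.

The third bound shows that order $\log(1/q)$ layers are needed when $q\to0$ with $Nqa\bar v$ bounded.
The proof of the second bound also explains Asm.~\ref{as:samp}.
If each layer gave $\Omega$ only the mass of a single ball, as the hypotheses of~\eqref{eq:old} allow, then order $\log M$ samples per ball would be necessary.

\section{Conclusion}

When every layer samples the whole tube, a small fraction of spare layers, plus $\log_2(1/q)+O(1)$ more, lets one GTMP graph cover all $\delta$-clear classes of bounded length with a planner of any success rate $q>0$.
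For straight-line planners of range $4\delta$ in fixed dimension, the worst-case number of samples per layer is set, up to constants, by two simple obstructions: an isolated endpoint, and a layer that misses the tube altogether.
The leading term of the worst-case layer count is $L/(\pi\delta)$.

Our constants are large and have not been optimized, so~\eqref{eq:old} may give better numbers for a few layers and a nearly perfect planner.
It remains open whether the factor $e^{O(\sqrt d)}$ can be made polynomial, and how the optimal number of samples depends on $d$ as the layer count falls from $L/\delta$ to $L/(\pi\delta)$.

\end{document}
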